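# Boosting Any Constant Precision in Training-Free Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid *neural architecture search* (NAS) spends a few trainings to exploit many training-free metrics. Its premise is that some weighted combination of the metrics is informative, although the weights are unknown and even the best combination is wrong about most of its shortlist. We determine when this premise yields fast search. We assume that some combination has Precision@$t$ at least $\rho$ at every depth $t\ge k$, and let the true performance be otherwise arbitrary. We propose *shortlist covering and narrowing* (SCaN) to find a top-$k$ architecture among $N$, and prove three results. *(a)* For every search space, a covering number computable without training bounds the search cost from above and below. *(b)* For cells with $n$ edges, a fixed number of operations and additive metrics, $n^{O(\log(2/\rho))}$ trainings suffice, and the order of the exponent is optimal. *(c)* For $M$ log-concave metrics and constant $\rho$, $O((M+\log\log N)\log N)$ trainings suffice once $k\gtrsim M\log N$. In both settings, any constant precision can thus be boosted into an exponential saving over random search.

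## 1 Introduction

Training-free metrics estimate the quality of an architecture at negligible cost (Abdelfattah et al., 2021), but none is reliable across tasks. He et al. (2024) therefore proposed RoBoT, which tunes a linear combination of metrics and then trains the architectures it ranks highest. They measure a combination by Precision@$t$, the fraction of its top $t$ architectures that belong to the true top $t$. In their ablation study, even the optimal weights have Precision@100 between 0.06 and 0.18.

Such a combination is valuable if its weights are known: at precision $\rho$, about $1/\rho$ random draws from its top $k$ find a truly top-$k$ architecture, whereas random search needs about $N/k$. The question is how much of this saving survives when the weights must be learned. A small precision says nothing about most architectures, and they may point consistently toward the wrong weights.

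We first show that precision at a single depth gives no saving, and that precision at all depths helps only on some search spaces (Section 3). We then introduce a covering number and the algorithm SCaN, which repeatedly halves the depth while covering the shortlists of all plausible combinations (Section 4).

Our main results are in Section 5. Theorem 1 shows that the covering number governs the search cost on every search space. Theorem 2 determines the order of the cost exponent on cell-based spaces. In particular, any function on the hypercube whose top sets overlap those of an unknown linear function by a constant fraction can be maximized with polynomially many queries. Theorem 3 bounds the covering number of log-concave metrics independently of their number. All proofs are in Appendix A.

## 2 Related Work

**Hybrid NAS.** The closest work is He et al. (2024), whose comparator and quality measure we adopt. Their partial monitoring bound contains a factor that must depend on the size of the search space (Appendix A.2). Later methods such as ZAPS (Touayouch et al., 2026) study proxy selection empirically. Viola (2026) studies what the agreement of a given evaluator guarantees about decision regret.

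**Optimization by Classification.** Sampling from successive estimates of level sets goes back at least to the cross-entropy method (Rubinstein, 1999); see also Yu et al. (2016). Malherbe and Vayatis (2016) assume that the true ranking lies in a known family. The guarantees of Hashimoto et al. (2018) depend on a disagreement coefficient, and need either realizable level sets or best classifiers that label the optimum correctly. We allow a $1-\rho$ fraction of every shortlist to be wrong.

**Active Learning.** Labels alone do little to locate a small Gaussian halfspace in a pool of moderate size (Diakonikolas et al., 2025). Comparisons help when their errors are rare or structured (Xu et al., 2017; Hopkins et al., 2020). Our covering number is in the spirit of the extended teaching dimension (Hegedűs, 1995). The idea of covering a version space only approximately appears in Zhang and Chaudhuri (2014).

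**Cap Coverings.** Bárány and Larman (1988) cover the small caps of a convex body economically. Pafis (2026) extends this to log-concave measures, with constants that depend on the dimension. We also extrapolate log-concave tails, but we cover only most of each cap and obtain dimension-free constants.

## 3 Observations and Motivations

One might hope that a precise combination always makes the search cheap. There are two obstacles.

**Proposition 1.** *Let $0<\epsilon<1$ and $\epsilon N\ge 2k$.*

*(a) There is a search space with two metrics on which finding a top-$k$ architecture with probability $2/3$ requires $\frac23\lfloor N/k\rfloor$ trainings, even if some linear combination is known to have Precision@$k$ equal to $1$.*

*(b) There is a search space with three metrics on which it requires $\frac23\lfloor \epsilon N/k\rfloor$ trainings, even if some linear combination is known to have Precision@$t$ at least $1-\epsilon$ for every $t$.*

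Part (a) leads us to measure precision at all depths. Part (b) shows that the arrangement of the metric values also matters. This raises **RQ1**: *Which property of a search space decides whether an unknown precise combination can be exploited?* It also raises **RQ2**: *Do natural search spaces have this property even when the precision is small?*

## 4 Our Methodology

Let $\mathbb A$ be a set of $N$ architectures with known metric vectors $x(a)\in\mathbb R^M$. A *ranking* is a bijection $R:\mathbb A\to\{1,\dots,N\}$, with shortlists $\mathrm{Top}_t(R)=\{a:R(a)\le t\}$. A *task* is an injective function $f:\mathbb A\to\mathbb R$, and $R_f$ ranks by decreasing $f$. A *training* reveals one value $f(a)$.

An *ensemble family* $\mathcal R$ is any nonempty set of rankings. Let $d\ge1$ bound the VC dimension of $\{\mathrm{Top}_t(R):R\in\mathcal R\}$ for every $t$. The *linear family* consists of the rankings by tie-free scores $\langle w,x(a)\rangle$, and has $d\le M+1$. A fixed tie-breaking order can be included as one more metric. Throughout, $C$ denotes a large constant that may change between occurrences.

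### 4.1 Quantifying the Estimation Gap

For $\rho\in(0,1]$, call $R$ **$(\rho,k)$-precise for** a ranking $G$ if
$$|\mathrm{Top}_t(R)\cap \mathrm{Top}_t(G)|\ge\rho t\qquad\text{for all integers }t\text{ with }k\le t\le N.$$
A task $f$ is *$(\rho,k)$-admissible* if some $R\in\mathcal R$ is $(\rho,k)$-precise for $R_f$. Let $Q(\rho,k)$ be the least budget with which a randomized algorithm trains a member of $\mathrm{Top}_k(R_f)$, with probability at least $2/3$, on every such task.

### 4.2 Covering the Plausible Shortlists

Suppose the task looks like $G$ at all depths well above $k$. Every ensemble that is precise for $G$ at those depths remains plausible, so the search must attend to all their top-$k$ shortlists. Define the **covering number**
$$\Lambda(\rho,k)=\max_G\ \min_{U\subseteq\mathbb A}\Big\{\frac{|U|}{k}:\ |\mathrm{Top}_k(R)\setminus U|\le\rho k\ \text{ for all }R\in\mathcal R\text{ that are }(\rho,16k)\text{-precise for }G\Big\}.$$
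The maximum is over all rankings. Hence $\Lambda$ does not depend on the task and can be computed without training.

### 4.3 Narrowing the Search

**Algorithm 1: Shortlist Covering and Narrowing (SCaN)**

**Input:** $\mathcal R$, $\rho$, $k$ and a failure probability $\delta$.

Set $V=\mathcal R$ and $L=1+\lfloor\log_2(N/k)\rfloor$. For $t=2^{L-1}k,\dots,2k,k$, while $V\neq\emptyset$:

1. Choose a smallest $U\subseteq\mathbb A$ with $|\mathrm{Top}_t(R)\setminus U|\le\rho t/2$ for all $R\in V$.
2. Put $p=\rho t/(16|U|)$. Train $\lceil Cp^{-1}(d\ln(1/p)+\ln(L/\delta))\rceil$ independent uniform samples from $U$. For $B\subseteq U$, let $\mathrm{est}(B)$ be $|U|$ times the fraction of samples in $B$.
3. Let $E_t=\{a\in U:f(a)\ge y\}$, where $y$ is the largest value sampled in this round for which $\mathrm{est}(E_t)\ge2t$. If there is none, let $E_t=U$.
4. Keep in $V$ those $R$ with $\mathrm{est}(\mathrm{Top}_t(R)\cap E_t)\ge\rho t/4$.

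**Output:** the best architecture trained.

Steps 3 and 4 use only comparisons between trained architectures. They do not need the true rank of any architecture.

## 5 Discussion and Theoretical Analyses

### 5.1 Search Cost on Arbitrary Search Spaces

**Theorem 1.** *Fix any search space, ensemble family, $\rho\in(0,1]$ and $k\le N$.*

*(a) Let $\bar\Lambda=\max_{k\le t\le N}\Lambda(\rho/128,t)$. On every $(\rho,k)$-admissible task, with probability at least $1-\delta$, SCaN returns a top-$k$ architecture after at most*
$$C\,L\,\frac{\bar\Lambda}{\rho}\Big(d\ln\frac{2\bar\Lambda}{\rho}+\ln\frac L\delta\Big)$$
*trainings.*

*(b) Conversely, $Q(\rho/17,k)\ge\Lambda(\rho,k)/3$.*

Thus $\max_{t\ge k}Q(\rho,t)$ and $\max_{t\ge k}\Lambda(\rho,t)$ agree up to a constant rescaling of $\rho$, a factor $d/\rho$, and logarithms. This answers **RQ1**, for nonlinear ensembles as well as linear ones. The next two theorems answer **RQ2**.

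### 5.2 Search Cost on Cell-Based Search Spaces

Let $\mathbb A=\{0,\dots,q-1\}^n$ with $n,q\ge2$, so that each of $n$ edges carries one of $q$ operations. A score is *additive* if it has the form $\sum_i s_i(a_i)$. Examples include operation counts, sums of per-operation scores or costs, and all their linear combinations.

**Theorem 2.** *Let $\mathcal R$ consist of rankings by tie-free additive scores. There is a constant $C_q$, depending only on $q$, such that for all $\rho$ and $k$,*
$$\Lambda(\rho,k)\le n^{C_q\ln(2/\rho)}\qquad\text{and}\qquad Q(\rho,k)\le n^{C_q\ln(2/\rho)}.$$
*If $\mathcal R$ contains all such rankings, then $Q(q^{-r-1},1)\ge\frac23\binom nr$ for $1\le r\le n$. Hence, for fixed $q$ and $q^{-\sqrt n}\le\rho\le q^{-2}$,*
$$Q(\rho,1)=n^{\Theta(\log(1/\rho))}.$$

At any constant precision the cost is therefore polynomial in $n$, while $N=q^n$. The proof compares shortlists with product distributions. The main difficulty is that an operation may be far more attractive to one plausible ensemble than to another. We show that many such operations would destroy the overlap of the two ensembles at a suitable larger depth.

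### 5.3 Search Cost with Log-Concave Metrics

We next drop additivity and consider a randomly sampled pool of architectures.

**Theorem 3.** *Let the $N$ metric vectors be independent samples from a log-concave density on $\mathbb R^M$, and let $\mathcal R$ be the linear family. Fix $\rho$ and put*
$$K(\rho)=\exp\big(C\rho^{-1}\ln^2(2/\rho)\big).$$
*With probability at least $1-2/N$ over the pool, for all $k\ge CM\rho^{-2}\ln(2/\rho)\ln N$,*
$$\Lambda(\rho,k)\le K(\rho)\qquad\text{and}\qquad Q(\rho,k)\le K(\rho)\,(M+\ln L)\,L.$$
*If the density is Gaussian, one may take $K(\rho)=(2/\rho)^C$.*

The task may be chosen after the pool is drawn, and SCaN does not need to know the density. The cover in the proof is simple: choose at most $2/\rho$ weight vectors greedily and lengthen their shortlists.

### 5.4 Discussion and Analysis on SCaN

**Influence of $\rho$.** The precision need not be known. One can interleave the runs with $\rho=2^{-i}$, giving run $i$ a share $1/(2i^2)$ of the budget. The polynomial dependence on $1/\rho$ in the Gaussian case does not extend to all log-concave densities.

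**Proposition 2.** *For each fixed integer $r\ge1$ and all large $M$, there is an instance of the setting of Theorem 3 with $1/\rho=O(\ln^rM)$ and $\ln N=O_r(\ln M)$ in which $Q(\rho,k)=\Omega_r(M^r)$ with probability at least $1-1/N$. Hence no bound polynomial in $M$, $1/\rho$ and $\ln N$ holds.*

**Influence of the Cost Model.** We count trainings, and each returns the exact value of $f$. We do not claim that SCaN runs in polynomial time. Our constants are not optimized and are too large to predict behavior on small benchmarks.

## 6 Conclusion

Whether a precise but unknown combination of metrics can be exploited is governed by a covering number of the search space. On cell-based spaces with additive metrics, and on pools with log-concave metrics, any constant precision at all depths yields an exponential saving in trainings. Obtaining the same guarantees in polynomial time remains open.

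## Reproducibility Statement

This work is theoretical and reports no experiments. The assumptions are stated in Sections 4 and 5, and the published results used in the proofs are stated in Appendix A.1.

## Appendix A: Proofs

### A.1 Tools

We use three classical facts.

- If $\mu$ has a log-concave density, $H$ is a convex set and $\varphi$ is a convex function, then $y\mapsto\mu(H\cap\{\varphi\le y\})$ is log-concave (Prékopa, 1973).
- An increasing and a decreasing function of independent bits are nonpositively correlated (Harris, 1960).
- A fixed Boolean combination of $m$ classes of VC dimension at most $d$ has VC dimension $O(dm\ln 2m)$.

**Lemma 1** (Li et al., 2001). *Let a class of sets have VC dimension at most $d$, and let $0<p\le1/2$. Let $\hat\nu$ be the empirical measure of at least $Cp^{-1}(d\ln(1/p)+\ln(1/\delta))$ independent samples from $\nu$. With probability at least $1-\delta$, every $B$ in the class satisfies*
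$$\nu(B)\le2\max\{\hat\nu(B),p\},\qquad \hat\nu(B)\le2\max\{\nu(B),p\}.$$

**Lemma 2.** *Consider a nonempty family of subsets of a finite set $\Omega$, each of size at least $\varrho|\Omega|$. There are at most $2/\varrho$ members whose union meets every member in at least $\varrho|\Omega|/2$ points. In particular, every member meets one of them in at least $\varrho^2|\Omega|/4$ points.*

*Proof.* As long as some member has at least $\varrho|\Omega|/2$ uncovered points, choose it. This happens at most $2/\varrho$ times. The last claim follows by pigeonhole. ∎

**Lemma 3.** *Let tasks $f_1,\dots,f_m$ have disjoint top-$k$ sets $B_i$, with $f_i=g$ outside $B_i$ for a common $g$. Succeeding on each $f_i$ with probability $2/3$ requires a budget $T\ge2m/3$.*

*Proof.* With the same random seed, the runs on $f_i$ and $g$ coincide until $B_i$ is first queried. The run on $g$ meets at most $T$ of the sets $B_i$, so the success probabilities sum to at most $T$. ∎

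### A.2 Proof of Proposition 1

(a) Space the metric vectors equally on the unit circle, and choose $\lfloor N/k\rfloor$ disjoint arcs $B_i$ of $k$ consecutive points. Each is the top-$k$ set of a tie-free direction $v_i$, and we take the $v_i$ to be rotations of one another by symmetries of the point set. Obtain $f_i$ from a fixed task $g$ by raising $B_i$ to the top. Lemma 3 applies.

(b) Use the same construction with $\lfloor\epsilon N\rfloor$ points, giving them third coordinate $0$. Choose $h\ne0$ strictly between the $k$th and $(k+1)$th scores of $v_i$; the same $h$ works for all $i$. Put the other architectures at distinct points $(0,0,z)$ with $z$ sufficiently close to $1$. The weights $(v_i,h)$ rank $B_i$ first, then the axis points in an order independent of $i$, and then the rest of the circle.

Let $g$ rank the axis points first, in that order. Let $f_i$ raise $B_i$ to the top, in the order given by $v_i$. Precision@$t$ equals $1$ until all axis points are included, and is at least $1-\epsilon$ afterwards. Lemma 3 applies again. ∎

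**Remark.** Example (a) meets both conditions of He et al. (2024): every architecture is ranked first by some weights, and membership in the top $k$ can be read from $f$. Fix $k=T$, and choose $i$ and the order of $g$ uniformly at random. As $N\to\infty$, the best rank found with $T$ trainings tends to infinity in probability. Their Theorem 2 bounds the expected rank by at most $T+1$ whenever $q_TT^{-1/3}<1$. So their factor $q_T$, which contains an alignment constant, must depend on $N$.

### A.3 Proof of Theorem 1

**(a)** Let $R^*\in\mathcal R$ be $(\rho,k)$-precise for $R_f$. In each round, condition on the past and apply Lemma 1 to the subsets of $U$ of the forms $\{f\ge y\}$ and $\mathrm{Top}_t(R)\cap\{f\ge y\}$. This class has VC dimension $O(d)$. With probability at least $1-\delta$, in all rounds all such $B$ satisfy
$$|B|\le2\max\{\mathrm{est}(B),\rho t/16\},\qquad \mathrm{est}(B)\le2\max\{|B|,\rho t/16\}.\tag{1}$$

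We first claim that
$$\mathrm{Top}_t(R_f)\cap U\subseteq E_t\qquad\text{and}\qquad|E_t|\le4t.$$
If step 3 finds no threshold, then $|U|<2t$ and both claims hold. Otherwise (1) gives $|E_t|\ge t$, so $E_t$ contains the best $t$ members of $U$. By maximality of $y$, we have $\mathrm{est}(\{f>y\})<2t$, and (1) gives $|E_t|-1<4t$.

If $R^*\in V$ at the start of a round, then $|\mathrm{Top}_t(R^*)\cap E_t|\ge\rho t-\rho t/2$. By (1), $R^*$ survives. It therefore survives every round. In the last round $|\mathrm{Top}_k(R_f)\cap U|\ge\rho k/2$, so by (1) a top-$k$ architecture is trained.

It remains to bound $|U|$ at depth $t$. By (1), every $R\in V$ satisfies $|\mathrm{Top}_s(R)\cap E_s|\ge\rho s/8$ at each earlier depth $s=2t,4t,\dots$. Let $G$ list $E_{2t},E_{4t},\dots$ in this order, skipping repetitions, and then all other architectures. Then $E_s\subseteq\mathrm{Top}_{u}(G)$ whenever $8s\le u\le N$.

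For $16t\le u\le N$, choose the earlier depth $s$ with $8s\le u<16s$. Then
$$|\mathrm{Top}_u(R)\cap\mathrm{Top}_u(G)|\ge\rho s/8\ge\rho u/128.$$
So every $R\in V$ is $(\rho/128,16t)$-precise for $G$, and $|U|\le\bar\Lambda t$. Summing the sample sizes proves (a).

**(b)** Fix $G$ and an algorithm with budget $T=Q(\rho/17,k)$. Run it on the task $g=-G$, stopping after $T$ trainings. Let $U$ be the set of architectures it trains with probability at least $1/(2k)$. Then $|U|\le2kT$. If $|\mathbb A\setminus U|<k$, then $N\le3kT$ and $\mathbb A$ itself is a suitable cover.

Otherwise we show that $U$ is a cover. Suppose $R\in\mathcal R$ is $(\rho,16k)$-precise for $G$ and $|\mathrm{Top}_k(R)\setminus U|>\rho k$. Extend $\mathrm{Top}_k(R)\setminus U$ to a $k$-element set $B$ disjoint from $U$, and obtain $f$ from $g$ by raising $B$ to the top.

For $k\le t\le17k$, the top-$t$ sets of $R$ and $R_f$ share more than $\rho k\ge\rho t/17$ members. For $t>17k$, we have $\mathrm{Top}_{t-k}(G)\subseteq\mathrm{Top}_t(R_f)$, so they share at least $\rho(t-k)\ge\rho t/17$. Hence $f$ is $(\rho/17,k)$-admissible.

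The runs on $f$ and $g$ coincide until $B$ is first queried. This happens with probability less than $k\cdot\frac1{2k}=\frac12$, a contradiction. ∎

### A.4 Proof of Theorem 2

In this section constants may depend on $q$. Put $P=(nq)^3$ and $\lambda=\ln(2/\rho)$.

Represent an additive ranking by increasing *cost* $c(a)=\sum_ic_i(a_i)$, where $\min_oc_i(o)=0$. For $\beta>0$ define
$$F(x)=|\{a:c(a)\le x\}|,\qquad Z(\beta)=\sum_ae^{-\beta c(a)},\qquad p_\beta(a)=e^{-\beta c(a)}/Z(\beta),$$
$$b(\beta)=\mathbb E_{p_\beta}c,\qquad S(\beta)=\ln Z(\beta)+\beta b(\beta).$$
The distribution $p_\beta$ is a product, with marginals satisfying
$$e^{-\beta c_i(o)}/q\le p_{\beta,i}(o)\le e^{-\beta c_i(o)}.\tag2$$
Its entropy $S(\beta)$ decreases continuously from $\ln N$ to $0$, and $S'(\beta)=-\beta\,\mathrm{Var}_{p_\beta}(c)$. Also, $p_\beta(a)\ge e^{-S(\beta)}$ whenever $c(a)\le b(\beta)$.

The next lemma combines a crossover encoding, of the kind used for knapsack sampling (Morris and Sinclair, 2004), with a standard argument on approximate concavity (Ng and Nikodem, 1993).

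**Lemma 4.** *For all $x$, $F(x)\le e^{S(\beta)+\beta(x-b(\beta))}$. Moreover, $F(b(\beta))\ge e^{S(\beta)}/P$.*

*Proof.* The first claim is $F(x)e^{-\beta x}\le Z(\beta)$.

For the second, take two architectures and exchange their first $j$ coordinates, for $j=0,\dots,n$. The sum of their costs is constant, and at the end the costs are swapped. So for some $j$, the average cost lies between the costs at steps $j-1$ and $j$, for both architectures. For each of the two, take the cheaper of these two versions. Both results have at most the average cost. Together with $j$ and the two original $j$th coordinates, they determine the original pair. With $D=nq^2$, we obtain
$$F(x)F(y)\le D\,F\big(\tfrac{x+y}2\big)^2.$$

On an interval $[x,y]\subset[0,\infty)$, let $\Delta$ be the supremum of the chord of $\ln F$ minus $\ln F$. Every point of the interval is the midpoint of an endpoint and another point of the interval. Hence $\Delta\le\Delta/2+(\ln D)/2$, so $\Delta\le\ln D$. The least concave majorant of $\ln F$ on $[0,\infty)$ is therefore at most $\ln F+\ln D$.

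A supergradient $\theta$ of this majorant at $b=b(\beta)>0$ gives $F(x)\le DF(b)e^{\theta(x-b)}$. The architecture of rank $m$ has $F(c(a))=m$, so $e^{-\theta(c(a)-b)}\le DF(b)/m$. Summing over $m$,
$$Z(\theta)e^{\theta b}\le D(1+\ln N)F(b)\le PF(b).$$
The convex function $\theta\mapsto\ln Z(\theta)+\theta b$ is minimized at $\beta$, where it equals $S(\beta)$. ∎

**Upper bound.** If $N\le kP^5$, take $U=\mathbb A$. Otherwise fix $G$, and let $V$ be the set of $R\in\mathcal R$ that are $(\rho,16k)$-precise for $G$. Rescale the costs of each $R\in V$ so that $S(1)=\ln(kP^5)$. By Lemma 4,
$$p_1(a)\ge1/(kP^5)\quad\text{on }\mathrm{Top}_k(R).\tag3$$
Put $J=\lceil\log_2\ln(nq)\rceil$ and $\beta_j=2^{-j}$.

*Step 1: regular depths.* Fix $R\in V$, an index $0\le j\le J$, and a value $\gamma_j\in[\beta_{j+1},\beta_j]$ to be chosen in Step 2. Let $\omega$ be the continuous function that vanishes at $b^\circ=b(\gamma_j)$, with slope $\beta_j/4$ to the left and $2\beta_j$ to the right. Let $b_j$ maximize $\ln F-\omega$ on $[0,\infty)$, and put $t_j=F(b_j)$. Maximality gives, for all $x\ge0$,
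$$F(b_j+x)\le t_je^{2\beta_jx},\qquad F(b_j-x)\le t_je^{-\beta_jx/4}.\tag4$$
By maximality and Lemma 4,
$$S(\gamma_j)-\ln P+\omega(b_j)\le\ln t_j\le S(\gamma_j)+\gamma_j(b_j-b^\circ).$$
Since $\omega(x)-\gamma_j(x-b^\circ)\ge\beta_j|x-b^\circ|/4$, this forces $\beta_j|b_j-b^\circ|\le4\ln P$. Therefore
$$|\ln t_j-S(\gamma_j)|\le4\ln P.\tag5$$
Let $s_j$ be the largest power of two not exceeding $t_j$. As $S(\gamma_j)\ge S(1)$ and $P\ge64$, we have $16k\le s_j\le N$.

For $\beta\in\{1,\frac12\}$, also put $v_\beta=\lceil e^{\lfloor S(\beta)\rfloor}/P\rceil$. By Lemma 4, $16k\le v_\beta\le F(b(\beta))$, and so
$$p_\beta(a)\ge1/(ePv_\beta)\quad\text{on }\mathrm{Top}_{v_\beta}(R).\tag6$$
Call $(v_1,v_{1/2},s_0,\dots,s_J)$ the *signature* of $R$.

*Step 2: only $n^C$ signatures are needed.* Let $\Delta_j=S(\beta_{j+1})-S(\beta_j)$. By (2), $p_{\beta/2,i}\ge p_{\beta,i}/q$. Applying this coordinate by coordinate gives $\mathrm{Var}_{p_{\beta/2}}(c)\ge\mathrm{Var}_{p_\beta}(c)/q$. Integrating $S'$ yields $\Delta_{j+1}\ge\Delta_j/(4q)$.

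Let $g_j$ be the largest power of two not exceeding $\max\{1,\Delta_j\}$. Then $g_j\le8qg_{j+1}$. Put $\sigma_j=g_j\lceil S(\beta_j)/g_j\rceil$, and choose $\gamma_j$ with $|S(\gamma_j)-\sigma_j|\le1$. If $\Delta_j\ge1$ this is possible by continuity, and otherwise $\gamma_j=\beta_j$ works.

Each $g_j$ has at most $C\ln n$ possible values. Given all the $g_j$, the value $\sigma_0$ is determined, and
$$|\sigma_{j+1}-\sigma_j|\le g_{j+1}+\Delta_j+g_j\le Cg_{j+1}$$
leaves at most $C$ choices for each subsequent $\sigma_{j+1}$. By (5), each $s_j$ then has at most $C\ln n$ possible values. Finally, $v_1$ is fixed and $v_{1/2}$ has at most $1+\ln N$ values. The number of signatures is at most
$$(1+\ln N)(C\ln n)^{2(J+1)}\le n^C.$$

*Step 3: representatives.* Fix a signature. Form a list of depths containing $v_1$ and $v_{1/2}$ once each and $s_j$ exactly $2^j$ times. Let $\Omega$ be the Cartesian product of the sets $\mathrm{Top}_s(G)$ over this list. Each $R$ with this signature defines the subset $\prod_s(\mathrm{Top}_s(R)\cap\mathrm{Top}_s(G))$ of $\Omega$. Its density is at least
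$$\varrho=\rho^{2^{J+1}+1}\ge n^{-C\lambda}.$$
By Lemma 2, there are at most $2/\varrho$ representatives with this signature such that each $R$ has a representative $R'$ with
$$\zeta_1\,\zeta_{1/2}\prod_{j=0}^J\eta_j^{2^j}\ge\varrho^2/4\ge n^{-C\lambda}.\tag7$$
Here $\zeta_\beta$ and $\eta_j$ are the values of $|\mathrm{Top}_s(R)\cap\mathrm{Top}_s(R')|/s$ at $s=v_\beta$ and $s=s_j$. Over all signatures there are at most $n^{C\lambda}$ representatives.

Fix such a pair, and mark the quantities of $R'$ with a prime. For $\beta\in\{1,\frac12\}$, let
$$h_{\beta,i}=\sum_o\Big(\sqrt{p_{\beta,i}(o)}-\sqrt{p'_{\beta,i}(o)}\Big)^2.$$
By (6),
$$\prod_i(1-h_{\beta,i}/2)=\sum_a\sqrt{p_\beta(a)p'_\beta(a)}\ge\zeta_\beta/(eP).$$
With (7), this gives
$$\sum_i(h_{1,i}+h_{1/2,i})\le C\lambda\ln n.\tag8$$

*Step 4: few operations are much cheaper for $R$ than for $R'$.* Put $\kappa=4\ln(8q)$. Let $I_j$ be the set of edges $i$ having an operation $o_i$ with
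$$c_i(o_i)\le2^j/(16q)\qquad\text{and}\qquad c_i'(o_i)\ge2^j\kappa.$$
We claim that
$$|I_j|\le8q\ln(2/\eta_j).\tag9$$
Fix one such $o_i$ for each $i\in I_j$. Let $X(a)$ count the $i\in I_j$ with $a_i=o_i$. Put $A=\{c\le b_j\}$ and $A'=\{c'\le b_j'\}$.

Let $A^+$ be the closure of $A$ under switching edges $i\in I_j$ to $o_i$. These switches add at most $\sum_{i\in I_j}c_i(o_i)$ to the cost, so (4) gives $|A^+|\le t_je^{|I_j|/(8q)}$. For uniform $a$, the conditional probability of $A^+$ given the bits $\mathbf 1[a_i=o_i]$ is increasing in these bits. Harris's inequality gives
$$\sum_{a\in A}2^{-X(a)}\le|A^+|\Big(1-\frac1{2q}\Big)^{|I_j|}\le t_je^{-3|I_j|/(8q)}.$$

For $W\subseteq I_j$, at most $F'(b_j'-\sum_{i\in W}c_i'(o_i))$ members of $A'$ use $o_i$ on all $i\in W$. To see this, replace these operations by ones of zero $c'$-cost. By (4), the count is at most $t_j'(8q)^{-|W|}$. Summing over $W$,
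$$\sum_{a\in A'}2^{X(a)}\le t_j'e^{|I_j|/(8q)}.$$
Since $s_j\le t_j,t_j'<2s_j$, Cauchy–Schwarz yields
$$(\eta_js_j)^2\le|A\cap A'|^2\le4s_j^2e^{-|I_j|/(4q)}.$$
This proves (9).

Put $\xi_i=\sum_{j:\,i\in I_j}2^{j+1}\kappa$ and $\Gamma=32q\kappa$. By (7) and (9),
$$\sum_i\xi_i\le C\lambda\ln n.\tag{10}$$
Moreover, for all $i$ and $o$,
$$\min\{c_i'(o),\ln(nq)\}\le\kappa+\Gamma c_i(o)+\xi_i.\tag{11}$$
Indeed, if the left side is at least $\kappa$, it lies in $[2^j\kappa,2^{j+1}\kappa)$ for some $0\le j\le J$. Then either $c_i(o)>2^j/(16q)$ or $i\in I_j$, and each case gives (11).

*Step 5: a moment bound.* Let $r_i(o)=p'_{1,i}(o)+1/(nq)$ and $r(a)=\prod_ir_i(a_i)$. Then $\sum_ar(a)\le e$. Put $\alpha=1/(2\Gamma)$.

Fix $i$, and write $u=u(o)=p_{1,i}(o)/r_i(o)$ and $\psi(u)=u^{1+\alpha}-1-(1+\alpha)(u-1)$. Since $\sum_or_i(o)\ge1$,
$$\sum_op_{1,i}(o)u^\alpha\le1+\sum_or_i(o)\psi(u).$$

Suppose $u\le16q^3$. Bernoulli's inequality gives $\psi(u)\le\alpha(u-1)^2\le C(\sqrt u-1)^2$. These terms therefore contribute at most $C(h_{1,i}+1/n)$ in total.

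Suppose $u>16q^3$. By (2) and (11), $u\le1/r_i(o)\le qe^{\kappa+\Gamma c_i(o)+\xi_i}$. Hence
$$r_i(o)\psi(u)\le p_{1,i}(o)u^\alpha\le Ce^{\xi_i}e^{-c_i(o)/2}\le Ce^{\xi_i}p_{1/2,i}(o).$$
In this case (2) also gives $e^{-c_i(o)}\ge16q^2e^{-c_i'(o)}$, and thus $p_{1/2,i}(o)\ge4p'_{1/2,i}(o)$. So $p_{1/2,i}(o)$ is at most four times its term in $h_{1/2,i}$. These terms contribute at most $Ce^{\xi_i}h_{1/2,i}$ in total.

Multiplying over $i$ and using (8) and (10),
$$\sum_ap_1(a)\Big(\frac{p_1(a)}{r(a)}\Big)^\alpha\le\prod_i\exp\big(\xi_i+C(h_{1,i}+h_{1/2,i}+1/n)\big)\le n^{C\lambda}.\tag{12}$$

*Step 6: the cover.* For $B\ge1$, the set $U_{R'}=\{a:r(a)\ge1/(Bk)\}$ depends only on $R'$ and has at most $eBk$ members. By (3) and (12),
$$|\mathrm{Top}_k(R)\setminus U_{R'}|\le kP^5(P^5/B)^\alpha n^{C\lambda}.$$
This is at most $\rho k$ for $B=n^{C'\lambda}$ with $C'$ large. The union of the sets $U_{R'}$ over all representatives proves $\Lambda(\rho,k)\le n^{C\lambda}$. Theorem 1(a), with $d\le nq+1$ and $\delta=1/3$, then bounds $Q$.

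**Lower bound.** Let $G$ be the lexicographic ranking with operation $0$ preferred. For a set $W$ of $r$ edges, let $R_W$ be the lexicographic ranking that makes the edges of $W$ least significant and prefers operation $1$ on them. It is additive, and its best architecture is the indicator vector $\mathbf 1_W$. Obtain $f_W$ from $-G$ by raising $\mathbf 1_W$ to the top.

For $t\le q^r$, the Precision@$t$ of $R_W$ for $f_W$ is at least $1/t\ge q^{-r}$. For $t>q^r$, choose $m\ge r$ with $q^m<t\le q^{m+1}$. The $q^{m-r}$ architectures whose first $n-m+r$ coordinates vanish lie in $\mathrm{Top}_{q^m}(R_W)$. They also lie in $\mathrm{Top}_{q^m}(G)\subseteq\mathrm{Top}_t(R_{f_W})$.

Hence $f_W$ is $(q^{-r-1},1)$-admissible, and Lemma 3 gives the bound $\frac23\binom nr$. The last claim follows with $r=\lfloor\log_q(1/\rho)\rfloor-1$, since $\binom nr\ge n^{r/2}$ for $r\le\sqrt n$. ∎

### A.5 Proof of Theorem 3

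In the next lemma, the whole space counts as a halfspace.

**Lemma 5.** *Let $\mu$ have a log-concave density and let $\delta,\eta,\epsilon\in(0,1)$. Given halfspaces $H_1,\dots,H_m$ of measure at most $\delta$, there are halfspaces $H_i^+$ of measure at most $e^s\delta$, where*
$$s=\frac2\eta\ln\frac{2m}\eta\ln\frac1\epsilon,$$
*with the following property. Every halfspace $H$ with $\mu(H)\le\delta$ and $\mu(H\cap\bigcup_iH_i)\ge\eta\delta$ satisfies $\mu(H\setminus\bigcup_iH_i^+)\le\epsilon\delta$. For Gaussian $\mu$, one may take $s=C\ln(em/(\eta\epsilon))$.*

*Proof.* Enlarge each $H_i$ to measure $\delta$, and write $H_i=\{\ell_i\ge0\}$ with $\ell_i$ affine. The function $y\mapsto\ln\mu(\ell_i\ge y)$ is concave. It has a strictly negative supergradient at $0$, because $\delta<1$. After rescaling $\ell_i$,
$$\mu(\ell_i\ge y)\le\delta e^{-y}\quad\text{for all real }y.$$
Set $H_i^+=\{\ell_i\ge-s\}$ and $\varphi=\max_i\ell_i$. The function $\Psi(y)=\mu(H\cap\{\varphi\le y\})$ is nondecreasing and log-concave. With $y_0=\ln(2m/\eta)$,
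$$\Psi(0)\le\mu(H)-\eta\delta,\qquad\Psi(y_0)\ge\mu(H)-\eta\delta/2.$$
So $\Psi(0)/\Psi(y_0)\le1-\eta/2$. By log-concavity,
$$\Psi(-s)\le\Psi(0)(1-\eta/2)^{s/y_0}\le\epsilon\delta.$$

For the Gaussian case, change coordinates so that $\mu$ is standard, and put $z=\ln(em/(\eta\epsilon))$. Enlarge $H$ and all $H_i$ to measure $\delta=\bar\Phi(\tau)$, where $\bar\Phi$ is the normal tail. If $\tau\le4\sqrt z$, then $\delta\ge e^{-Cz}$, and we take the whole space.

Otherwise, obtain $H_i^+$ by lowering the threshold of $H_i$ from $\tau$ to $\tau-8z/\tau$. The normal hazard rate is at most $2\tau$ below $\tau$, so $\mu(H_i^+)\le e^{16z}\delta$.

Some $i$ has $\mu(H\cap H_i)\ge e^{-z}\delta$. Let $w$ and $v$ be the unit normals of $H$ and $H_i$, and put $\Delta=\|w-v\|$. We have $H\cap H_i\subseteq\{\langle w+v,x\rangle\ge2\tau\}$, and $\bar\Phi(y)e^{y^2/2}$ is decreasing. Hence $e^{-z}\le e^{-\tau^2\Delta^2/8}$, that is, $\Delta^2\le8z/\tau^2\le1/2$.

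Write $v=(1-\Delta^2/2)w+v^\perp$, where $\|v^\perp\|\le\Delta$. The variable $\langle v^\perp,x\rangle$ is independent of the event $H$. So outside a fraction $e^{-z}\le\epsilon$ of $H$,
$$\langle v,x\rangle\ge(1-\Delta^2/2)\tau-\Delta\sqrt{2z}\ge\tau-8z/\tau.\qquad∎$$

**Proof of Theorem 3.** Let $\mu$ be the distribution of the metric vectors, and let $k_0$ be the stated lower bound on $k$. Consider all sets of the forms $\bigcup_iH_i$, $H\cap\bigcup_iH_i$ and $H\setminus\bigcup_iH_i$, built from a halfspace $H$ and at most $2/\rho$ halfspaces $H_i$. They have VC dimension $O(M\rho^{-1}\ln(2/\rho))$. So the conclusion of Lemma 1 holds for the pool, with $p=\rho k_0/(2N)$, with probability at least $1-1/N$. Assume that it does.

Fix $k\ge k_0$ and $G$, and put $t=16k$. If $t\ge N/2$, take $U=\mathbb A$. Otherwise every $\mathrm{Top}_t(R)$ is cut out by a halfspace $H_R$ of measure at most $\delta=2t/N<1$.

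Apply Lemma 2 in $\Omega=\mathrm{Top}_t(G)$ to the rankings $R$ that are $(\rho,16k)$-precise for $G$. It gives $m\le2/\rho$ of their halfspaces, $H_1,\dots,H_m$, such that each $H_R\cap\bigcup_iH_i$ contains at least $\rho t/2$ pool points. By Lemma 1, this set has measure at least $\rho\delta/8$.

Apply Lemma 5 with $\eta=\rho/8$ and $\epsilon=\rho/64$. Let $U$ be the set of pool points in $\bigcup_iH_i^+$. By Lemma 1 again,
$$|\mathrm{Top}_k(R)\setminus U|\le2N\max\{\epsilon\delta,p\}\le\rho k,\qquad|U|\le2Nme^s\delta=64me^sk.$$
This gives both bounds on $\Lambda$. The bounds on $Q$ follow by repeating the argument with $\rho/128$ and applying Theorem 1(a) with failure probability $1/3$. ∎

### A.6 Proof of Proposition 2

Let $m=M-1$, and let the metrics $X_0,\dots,X_m$ be independent standard exponentials. Put
$$\gamma=1/\ln(2m),\qquad y_0=2r/\gamma,\qquad\delta=\gamma^{-r}e^{-y_0},\qquad N=(2m)^{2r+2},\qquad k=\lceil2N\delta\rceil.$$
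Then $N\delta=4m^2\gamma^{-r}$. Let $G$ rank by $X_0$. For each $r$-element set $I\subseteq\{1,\dots,m\}$, let $R_I$ rank by $Y_I=X_0+(1-\gamma)\sum_{i\in I}X_i$. Conditioning on $(X_i)_{i\in I}$ shows that, for $y\ge0$,
$$\mu(Y_I\ge y)\le\gamma^{-r}e^{-y}=\gamma^{-r}\mu(X_0\ge y).\tag{13}$$

Let $B_I$ be the event that $Y_I\ge y_0$, that $X_i\in[1/\gamma,2/\gamma]$ for $i\in I$, and that $X_i<1/\gamma$ for all other $i\ge1$. These events are disjoint, and
$$\mu(B_I)\ge\tfrac12e^{-y_0}\Big(\int_{1/\gamma}^{2/\gamma}e^{-\gamma x}\,dx\Big)^r\ge\tfrac12\,5^{-r}\delta.$$

For large $m$, Lemma 1 applies to all halfspaces and all $B_I$, with $p=m^2/(4N)$ and failure probability $1/N$. Then $\{Y_I\ge y_0\}$ contains at most $k$ pool points. So all pool points of $B_I$ lie in $\mathrm{Top}_k(R_I)$, and there are at least $5^{-r}k/9$ of them.

For $t\ge16k$, the set $\mathrm{Top}_t(R_I)$ is cut out by some $\{Y_I\ge y\}$ with $y\ge0$, of measure at least $t/(2N)$. By (13) and Lemma 1, its subset $\{X_0\ge y\}$ contains at least $\gamma^rt/4$ pool points. They form a top set of $G$ of size at most $t$. Hence $R_I$ is $(\rho_0,16k)$-precise for $G$, with $\rho_0=\gamma^r/4$.

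For large $m$ we have $\rho_0\le5^{-r}/18$, so every cover contains at least $5^{-r}k/18$ points of each $B_I$. Thus
$$\Lambda(\rho_0,k)\ge\frac{5^{-r}}{18}\binom mr.$$
Theorem 1(b) gives the claimed bound with $\rho=\rho_0/17$. Since $k\ge m^2$, the depth condition of Theorem 3 holds for large $m$. ∎
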